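# ONE-DIMENSIONAL PROJECTIONS IN STOCHASTIC PROGRAMMING – A CONVERSE STABILITY THEOREM FOR SYMMETRIC RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a simple recourse problem is determined by finitely many one-dimensional distributions. We prove a converse for two-stage problems with a random right-hand side in $\mathbb R^l$ whose recourse function is a norm. The distributions of polynomially many linear functionals of the random vector determine the optimal value within a factor $l^{o(1)}$ if and only if the recourse function is within a factor $l^{o(1)}$ of a simple recourse function. The same is true for $\exp(l^{o(1)})$ functionals. The converse is quantitative and has a counterpart for estimation from scalar observations.

For the maximum norm and $m\ge l^C$ functionals, the best attainable factor is $\max\{1,(l/\ln^2m)^{1/3}\}$, up to logarithmic factors in $l$.

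**Key words:** stochastic programming, simple recourse, stability, one-dimensional marginals, zonotopes, empirical estimates.

## 1. Introduction

Let

- $\xi$ be a random vector in $\mathbb R^l$, $l\ge2$, with distribution $F$ and finite first moments,
- $F_\theta$ denote the distribution of $\langle\theta,\xi\rangle$ for $\theta\in\mathbb R^l$,
- $X$ be a nonempty set, and $g:X\to[0,\infty)$, $f:X\to\mathbb R^l$ be given functions,
- $Q$ be a norm on $\mathbb R^l$.

(The Euclidean norm is $|\cdot|$. The letters $C,c$ denote positive absolute constants, which may change from line to line.)

We consider the following two-stage problem. Find

$$\inf_{x\in X}\{g(x)+E_FQ(\xi-f(x))\}=\varphi(F).\tag{1}$$

The main example is linear recourse, $Q(z)=\min\{\langle q,y\rangle:Wy=z,\ y\ge0\}$. This function is a norm when the dual feasible set is bounded, is symmetric about the origin and has interior points. By a *simple recourse function* we mean a finite sum

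$$S(z)=\sum_j|\langle a_j,z\rangle|.\tag{2}$$

It corresponds to ordinary simple recourse for the random vector with components $\langle a_j,\xi\rangle$.

Kaňková [8] showed that stability and empirical estimates for generalized simple recourse are governed by one-dimensional marginal distributions, whatever the dependence between the components. She emphasized the practical value of this reduction. We ask which other problems admit it, at least approximately.

One way to obtain the reduction is to replace $Q$ by a function of type (2). The resulting loss is

$$s(Q)=\inf\{s:\ Q\le S\le sQ\ \text{ for some simple recourse function }S\}.$$

However, marginals can be used in many other ways. They give the expectations of nonlinear costs of either sign, and such costs can cancel. In a fixed dimension, differences of functions (2) approximate every norm arbitrarily well [15, Section 3.5]. The best that any method can do with $m$ marginals is measured by

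$$D_m(Q)=\inf_{\theta_1,\dots,\theta_m}\ \sup\Big\{\frac{E_FQ(\xi)}{E_GQ(\xi)}:\ F_{\theta_q}=G_{\theta_q},\ q=1,\dots,m\Big\},$$

where $0/0=1$. If the supremum equals $D$ for some directions, then equality of the marginals implies $\varphi(F)\le D\varphi(G)$ for all $X,g,f$. Conversely, $\varphi(F)=E_FQ(\xi)$ when $F$ is symmetric, $g=0$ and $0\in f(X)$. All our counterexamples will be symmetric.

The aim of this paper is to compare $s(Q)$ with $D_m(Q)$. It follows easily from known results that $D_m(Q)\le2s(Q)$ for $m\ge Cl\ln l$. Our main result is the converse inequality

$$s(Q)\le C(\ln m)^5\exp\Big(C\sqrt{\ln(2D_m(Q))\,\ln l}\Big),\qquad m\ge l,\tag{3}$$

valid for every norm. So a problem that is polynomially far from simple recourse cannot be evaluated even roughly without $\exp(l^{\Omega(1)})$ marginals.

REMARKS. 1. The directions $\theta_q$ may be adapted to $Q$, and their marginals are known exactly. No stability constant is assumed.

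2. Linearity of the functionals is essential. By Kolmogorov's superposition theorem [9], the marginals of $2l+1$ suitable continuous functions determine every distribution on a cube.

3. Let $Q\ge0$ be sublinear, with $Q(z)+Q(-z)>0$ for $z\neq0$, but not symmetric. Our lower bounds on $E_FQ/E_GQ$ then apply with the norm $(Q(z)+Q(-z))/2$. The two-sided characterization is claimed only for norms.

## 2. Definitions and auxiliary assertions

The numbers $s(Q)$ and $D_m(Q)$ are invariant under linear changes of coordinates. By John's theorem [7] we may, and always shall, assume that

$$|z|/\sqrt l\le Q(z)\le|z|.\tag{4}$$

The Euclidean norm is a limit of functions (2), so $s(Q)\le\sqrt l$.

We write $\Sigma=\{z:Q(z)=1\}$. The total variation mass of a signed measure is $\|\mu\|$. For distributions, $d_{TV}(F,G)=\|F-G\|/2$, and $W_1$ is the Kantorovich distance. The letter $Z$ stands for a standard Gaussian vector in $\mathbb R^l$.

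The first lemma turns a statement about marginals into one about signed sums.

**Lemma 1.** *Let $D\ge1$ and $\theta_1,\dots,\theta_m\in\mathbb R^l$. Suppose that $E_FQ\le D\,E_GQ$ for all symmetric, compactly supported $F,G$ with $F_{\theta_q}=G_{\theta_q}$, $q=1,\dots,m$. Then there are real numbers $a_q$ such that*

$$Q(z)\le\sum_{q=1}^ma_q|\langle\theta_q,z\rangle|\le2DQ(z),\qquad z\in\mathbb R^l.$$

*Proof.* We may suppose that the $\theta_q$ are nonzero and pairwise non-parallel. If the assertion fails, the span of the functions $|\langle\theta_q,\cdot\rangle|$ misses the open convex set $\{u\in C(\Sigma):1<u<2D\}$. By the Hahn–Banach theorem, some nonzero measure $\mu=\mu^+-\mu^-$ on $\Sigma$ annihilates this span and satisfies $\|\mu^+\|\ge2D\|\mu^-\|$. By Carathéodory's theorem and symmetrization, we may take $\mu^\pm$ symmetric and finitely supported. Write $\mu=\sum_kc_k\delta_{z_k}$.

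We now mix dilates of $\mu$ so that whole marginals agree. For a measure $\nu$, let $\nu^{(t)}$ be $e^{-t}$ times the image of $\nu$ under multiplication by $e^t$. This operation preserves the integral of $Q$. Choose $\omega\in C_c^\infty(\mathbb R)$ with

$$\int\omega(t)\,dt=1,\qquad\int e^{(j-1)t}\omega(t)\,dt=0\quad\text{for even }j,\ 0\le j\le m.$$

Put $\chi(t)=\int_{-\infty}^t\omega$ and, for $L>0$,

$$\mu_L=\int\big(\chi(t)-\chi(t-L)\big)\mu^{(t)}\,dt.$$

Fix $q$ and put $t_k=|\langle\theta_q,z_k\rangle|$. Points with $t_k=0$ contribute nothing to the marginal of $\mu_L$, because $\int\chi(t)e^{-t}dt=\int\omega(t)e^{-t}dt=0$. For the other points substitute $y=e^tt_k$. We find that the marginal is $\nu_q-\nu_q^{(L)}$, where $\nu_q$ has density $\rho(|y|)/2$ and

$$\rho(y)=y^{-2}\sum_{t_k>0}c_kt_k\,\chi\big(\ln(y/t_k)\big).$$

Since $\sum c_kt_k=0$, we have $\rho\in C_c^\infty(0,\infty)$. For even $j\le m$, integration by parts gives

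$$\int_0^\infty y^j\rho(y)\,dy=-\frac1{j-1}\sum_{t_k>0}c_kt_k^j\int e^{(j-1)t}\omega(t)\,dt=0.$$

The odd moments of $\nu_q$ vanish by symmetry. Hence the density of $\nu_q$ is the $(m-1)$-th derivative of some $\beta_q\in C_c^\infty(\mathbb R)$.

Take $b_q\in C_c^\infty(\mathbb R^l)$ whose marginal along $\theta_q$ is $\beta_q$. For $r\ne q$ take $u_{qr}$ with $\langle u_{qr},\theta_q\rangle=1$ and $\langle u_{qr},\theta_r\rangle=0$. The signed measure $\mu'$ with density

$$\sum_q\Big(\prod_{r\ne q}\langle u_{qr},\nabla\rangle\Big)b_q$$

has marginals $\nu_1,\dots,\nu_m$ and does not depend on $L$. Therefore all $m$ marginals of $\mu_L-\mu'+\mu'^{(L)}$ vanish.

This last measure equals $\int_0^L\mu^{(t)}dt+R_L$, where $\int Q\,d|R_L|$ is bounded in $L$. The two positive measures

$$\int_0^L(\mu^\pm)^{(t)}dt+R_L^\pm$$

thus have equal marginals and equal masses. The integrals of $Q$ against them are $L\|\mu^\pm\|+O(1)$. After normalization and symmetrization, they contradict the hypothesis for large $L$. ∎

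The coefficients in Lemma 1 may be arbitrarily large. The next lemma shows that large coefficients bring no advantage.

**Lemma 2.** *Let $m\ge l$ and $1\le D\le2l$. Suppose that $p(z)=\sum_{q=1}^ma_q|\langle\theta_q,z\rangle|$ satisfies $Q\le p\le DQ$. Then there is a signed measure $\sigma'$ on $\mathbb R^l$ such that*

$$\int|\theta|\,d|\sigma'|(\theta)\le m^C,\qquad\tfrac12Q(z)\le\int|\langle\theta,z\rangle|\,d\sigma'(\theta)\le\tfrac32DQ(z).$$

*Proof.* For a uniformly distributed unit vector $u$ we have $P\{|u_1|\le t\}\le t\sqrt l$. Hence, for any $N$ vectors $x_i$, some unit vector $u$ satisfies

$$|\langle x_i,u\rangle|\ge|x_i|/(2N\sqrt l)\quad\text{for all }i.\tag{5}$$

Apply this to the nonzero $\theta_q$. Rescale $\theta_q$ and $a_q$ so that $\langle\theta_q,u\rangle=1$; then $|\theta_q|\le R:=2m\sqrt l$.

Put $\sigma=\sum a_q\delta_{\theta_q}$ and $\tau=1/(2\sqrt l)$. Let $\mathcal N$ be the distribution of $\tau Z$, and set $\sigma'=\sigma*\mathcal N$. Then

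$$\int|\langle\theta,z\rangle|\,d\sigma'=E\,p\big(z+\tau\langle Z,z\rangle u\big).$$

By (4), $E\,Q(\tau\langle Z,z\rangle u)\le\tau|z|\le Q(z)/2$. This gives the two-sided inequality. We bound the mass of $\sigma'$ in three steps.

*Step 1: the Fourier transform of $\sigma$.* Since $p(x-tu)=\sum a_q|\langle\theta_q,x\rangle-t|$, every $h\in C_c^\infty(\mathbb R)$ satisfies

$$\sum_qa_qh(\langle\theta_q,x\rangle)=\frac12\int p(x-tu)h''(t)\,dt.$$

Take $h(t)=e^{it}\zeta(t/(1+R|x|))$, where $\zeta$ is a fixed smooth cutoff equal to $1$ on $[-1,1]$. Since $|p|\le D|\cdot|$, the transform $\hat\sigma(x)=\int e^{i\langle\theta,x\rangle}d\sigma$ satisfies

$$|\hat\sigma(x)|\le m^C(1+|x|)^2,\qquad x\in\mathbb R^l.\tag{6}$$

*Step 2: splitting into small clusters.* Apply (5) to the differences $\theta_q-\theta_r$, and call the resulting unit vector $y$. Let $\chi$ be smooth, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(t-j)=1$. Put

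$$\delta=\frac1{8m^2l^{3/2}},\qquad d\sigma_j=\chi\big(\langle\theta,y\rangle/\delta-j\big)\,d\sigma.$$

At most $2m$ of the $\sigma_j$ are nonzero. By the choice of $y$, the support of each has diameter at most $\varrho:=4m^2\sqrt l\,\delta=\tau/\sqrt l$.

Write $\chi(t)=\int\tilde\chi(r)e^{irt}dr$. Then

$$\hat\sigma_j(x)=\int\tilde\chi(r)e^{-irj}\,\hat\sigma(x+ry/\delta)\,dr.$$

So (6) also holds for each $\sigma_j$, with a larger $C$.

*Step 3: one cluster.* Fix a point $b$ in the support of $\sigma_j$, and put $\Phi(w)=\int e^{i\langle\theta-b,w\rangle}d\sigma_j$ for $w\in\mathbb C^l$. For real $x,x'$ consider

$$\lambda\mapsto\Phi(x+\lambda x')\,e^{i\varrho|x'|\lambda}(\lambda+i)^{-2}.$$

This function is holomorphic in the upper half-plane and tends to zero at infinity there. On the real axis it is bounded by $m^C(1+|x|+|x'|)^2$. The maximum principle at $\lambda=i$ yields

$$|\Phi(x+ix')|\le m^C(1+|x|+|x'|)^2e^{\varrho|x'|}.$$

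The density of $\sigma_j*\mathcal N$ with respect to $\delta_b*\mathcal N$, at the point $b+\tau x$, equals

$$\int\exp\Big(\frac{\langle\theta-b,x\rangle}\tau-\frac{|\theta-b|^2}{2\tau^2}\Big)d\sigma_j=E\,\Phi\Big(\frac{Z-ix}\tau\Big).$$

Its modulus is therefore at most $m^C(1+|x|)^2e^{|x|/\sqrt l}$. Since $Ee^{2|Z|/\sqrt l}\le C$, the Cauchy–Schwarz inequality gives $\int|\theta|\,d|\sigma_j*\mathcal N|\le m^C$. Summation over $j$ finishes the proof. ∎

REMARK. A generic direction is used to separate the atoms of a measure also in [5].

DEFINITION. Symmetric distributions $F,G$ form a *$(D,\varepsilon)$-pair* for $Q$ if

$$E_GQ=1,\qquad E_FQ\ge D,\qquad E_FQ^2\le l^{30},\qquad E_GQ^2\le l^{30},$$

and $d_{TV}(F_\theta,G_\theta)\le\varepsilon$ for every $\theta\in\mathbb R^l$.

The moment conditions prevent the difference between $F$ and $G$ from being hidden in very rare events. By the Cauchy–Schwarz inequality, such a pair satisfies

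$$W_1(F_\theta,G_\theta)\le\int|t|\,d|F_\theta-G_\theta|\le2l^{15}\sqrt\varepsilon\qquad\text{whenever }|\langle\theta,\cdot\rangle|\le Q.\tag{7}$$

**Lemma 3.** *There is an absolute constant $C_1\ge40$ with the following property. Let $m\ge l$ and $1\le D\le l$, and suppose that a $(9D,m^{-C_1})$-pair exists. Then for any $\theta_1,\dots,\theta_m$ there are symmetric, compactly supported $F,G$ with*

$$F_{\theta_q}=G_{\theta_q}\quad(q=1,\dots,m),\qquad E_FQ>D\,E_GQ.$$

*Proof.* Suppose not. Lemmas 1 and 2 give a function $p'(z)=\int|\langle\theta,z\rangle|\,d\sigma'$ with $Q/2\le p'\le3DQ$ and $\int|\theta|\,d|\sigma'|\le m^C$. Let $F',G'$ be the given pair. By (4) and (7),

$$|E_{F'}p'-E_{G'}p'|\le m^C\cdot2\sqrt l\,l^{15}m^{-C_1/2}\le1$$

when $C_1$ is large. Hence $9D\le E_{F'}Q\le2(3D+1)\le8D$, a contradiction. ∎

## 3. Stability studies

In this section we construct pairs. Let $v$ be a symmetric random vector with $Q(v)=1$. Let $L_t$ be the sum of a Poisson($t$) number of independent copies of $v$. Its characteristic function is $e^{-tB(u)}$, where

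$$B(u)=1-E\cos\langle u,v\rangle.$$

Put $\gamma(t)=EQ(L_t)$. Adding an independent symmetric vector cannot decrease the expectation of $Q$. From this, the triangle inequality and (4), we see that

$$\gamma\text{ is nondecreasing and subadditive},\qquad\gamma(1)\ge1-e^{-1}>\tfrac12,\qquad\gamma(t)\le\sqrt{lt}.\tag{8}$$

We shall hide the intensity $t$ behind a noise which dominates the jumps in every direction.

**Lemma 4.** *Let $T\ge1$. Let $Y$ be a symmetric random vector with characteristic function $e^{-A}$, where $A\ge4TB$, and suppose that $E|Y|^2+lT\le l^{24}$. Let $\pi_1,\pi_2$ be probability measures on $[0,T]$ whose moments agree up to order $k$. Then there is a $(D,l^{30}2^{-k})$-pair with*

$$D=\frac{\int\gamma\,d\pi_1}{\beta+\int\gamma\,d\pi_2},\qquad\beta=EQ(Y)+l^{-1/2}.$$

*Proof.* Let $F$ and $G$ be the distributions of $Y+Z/l+L_t$, where $t$ is drawn from $\pi_1$ and $\pi_2$ respectively, and all terms are independent. Then

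$$E_FQ\ge\int\gamma\,d\pi_1,\qquad\frac1{2l}\le EQ(Z/l)\le E_GQ\le\beta+\int\gamma\,d\pi_2.$$

Both distributions satisfy $E|\xi|^2\le V:=l^{24}+1$.

Taylor's formula and the equality of moments give

$$\Big|\int e^{-tB}d(\pi_1-\pi_2)\Big|\le\frac{2(TB)^{k+1}}{(k+1)!}\le4^{-k}\frac{A^{k+1}}{(k+1)!}\le4^{-k}e^A.$$

So the characteristic functions of $F$ and $G$ differ by at most $4^{-k}e^{-|u|^2/(2l^2)}$. For a unit vector $\theta$, Fourier inversion shows that the densities of $F_\theta$ and $G_\theta$ differ by at most $l4^{-k}$.

Use this bound on $[-2^k,2^k]$ and Chebyshev's inequality outside. It follows that

$$d_{TV}(F_\theta,G_\theta)\le(l+V)2^{-k}\le l^{30}2^{-k}.$$

Finally, rescale $\xi$ so that $E_GQ=1$. The second moments of $Q$ are then at most $4l^2V\le l^{30}$. ∎

Distance from simple recourse means that a dominating noise can be cheap.

**Lemma 5.** *Let $s=s(Q)>1$. The vector $v$ can be chosen so that, for every $a>0$, there is a symmetric random vector $Y$ with characteristic function $e^{-A}$ and*

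$$A\ge aB,\qquad EQ(Y)\le\frac{640\,a\ln l}{s},\qquad E|Y|^2\le80\,al^6.$$

*Proof.* The cone of simple recourse functions misses the open convex set $\{u\in C(\Sigma):1<u<s\}$. Separation gives a nonzero measure $\mu$ on $\Sigma$ with $s\|\mu^+\|\le\|\mu^-\|$ and $\int|\langle u,z\rangle|\,d\mu(z)\ge0$ for all $u\in\mathbb R^l$.

Normalize $\|\mu^-\|=1$. Let $v$ be a sample from $\mu^-$ multiplied by a random sign. With $e_i$ the coordinate vectors, put

$$\Pi=\mu^++\frac1{sl}\sum_{i=1}^l\delta_{e_i/Q(e_i)},\qquad H(u)=\int|\langle u,z\rangle|\,d\Pi(z).$$

Then $\|\Pi\|\le2/s$. Using (4), $s\le\sqrt l$ and $1-\cos t\le|t|$, we get

$$H(u)\ge l^{-2}|u|,\qquad B(u)\le\min\{2,\ l|u|^2,\ H(u)\}.\tag{9}$$

Let $Y$ be the compound Poisson vector with jumps $\pm\lambda z$. The signs are symmetric, and $(\lambda,z)$ has intensity $40a\,\lambda^{-2}d\lambda\,d\Pi(z)$ on $[l^{-3},l^5]\times\Sigma$. The bound on $EQ(Y)$ follows from the triangle inequality. The bound on $E|Y|^2$ follows from $|z|^2\le l$ on $\Sigma$. Moreover,

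$$A(u)=40a\int I(\langle u,z\rangle)\,d\Pi(z),\qquad I(t)=\int_{l^{-3}}^{l^5}\frac{1-\cos\lambda t}{\lambda^2}\,d\lambda.$$

We claim that $I(t)\ge\frac1{20}\min\{l^5t^2,|t|,l^3\}$.

- For $|t|\le l^{-5}$, use $1-\cos x\ge x^2/3$ for $|x|\le1$.
- For $l^{-5}\le|t|\le l^3/2$, use the same inequality for $\lambda\in[1/(2|t|),1/|t|]$.
- For $|t|\ge l^3/2$, note that the integral of $1-\cos\lambda t$ over $[l^{-3},10l^{-3}]$ is at least $5l^{-3}$.

It remains to prove that $M(u)\ge B(u)/2$, where

$$M(u)=\int\min\{l^5\langle u,z\rangle^2,\ |\langle u,z\rangle|,\ l^3\}\,d\Pi(z).$$

The atom of $\Pi$ belonging to the largest coordinate of $u$ gives

$$M(u)\ge\min\{l^{5/2}|u|^2,\ l^{-2}|u|,\ l^{3/2}\}.$$

This is at least $1$ for $|u|\ge l^2$, and at least $l|u|^2$ for $|u|\le l^{-3}$. In both cases (9) applies.

For the remaining $u$ we have $|\langle u,z\rangle|\le l^3$ on $\Sigma$, and $H(u)\ge l^{-5}$. Since $\min\{l^5t^2,|t|\}\ge|t|-l^{-5}/4$, we obtain

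$$M(u)\ge H(u)-l^{-5}/2\ge H(u)/2\ge B(u)/2.\qquad∎$$

Next we choose the intensities. We use Markov's inequality: a polynomial $P$ of degree at most $k$ satisfies

$$\max_{[0,T]}|P'|\le\frac{2k^2}T\max_{[0,T]}|P|.$$

The ratio $\gamma(t)/t$ tends to zero, so it must fall substantially at some scale. Moment matching exploits that scale.

**Lemma 6.** *There is an absolute constant $C_2$ with the following property. Let $D\ge1$ and let $k,J$ be positive integers. If*

$$s(Q)\ge C_2\,k^4(3D)^{J+2}\,l^{1/J}\ln l,$$

*then a $(D,l^{30}2^{-k})$-pair exists.*

*Proof.* Take $v$ from Lemma 5, and put

$$\Delta=3D,\qquad K=\Delta^2(16l)^{1/J},\qquad\psi(t)=\gamma(t)/t.$$

Fix $j\in\{0,\dots,J-1\}$, and set $w=K^j$, $n=Kw$, $T=k^4n$. Since $s=s(Q)\le\sqrt l$, the assumption gives $k^4\Delta^J\le\sqrt l$. Hence $T\le16l^2$.

Take $Y$ from Lemma 5 with $a=4T$. It satisfies the assumptions of Lemma 4, and

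$$\beta/w\le\eta:=Ck^4K\ln l/s.$$

For every polynomial $P$ of degree at most $k$, the error formula for linear interpolation and two applications of Markov's inequality give

$$\Big|P(w)-\Big(1-\frac1K\Big)P(0)-\frac1KP(n)\Big|\le\frac{wn}2\max_{[0,T]}|P''|\le\frac2{Kk^4}\max_{[0,T]}|P|.$$

By the Hahn–Banach theorem, the expression inside the absolute value equals $\int P\,d\rho$ for a signed measure $\rho$ on $[0,T]$ with $\|\rho\|\le2/(Kk^4)$. The positive measures

$$\delta_w+\rho^-\qquad\text{and}\qquad\Big(1-\frac1K\Big)\delta_0+\frac1K\delta_n+\rho^+$$

have the same moments up to order $k$. Their common mass lies in $[1,3]$. Normalize them to obtain $\pi_1$ and $\pi_2$.

By (8), $\gamma(T)\le k^4\gamma(n)$. So Lemma 4 yields a pair whose ratio is at least

$$\frac{\gamma(w)}{3\beta+3\gamma(n)/K}\ge\frac{\psi(K^j)}{3\big(\psi(K^{j+1})+\eta\big)}.$$

Suppose that this is less than $D$ for every $j$. Then $\psi(K^j)\le\Delta(\psi(K^{j+1})+\eta)$ for every $j$. Iterating and using (8), we get

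$$\frac12<\psi(1)\le\Delta^J\sqrt{l/K^J}+2\eta\Delta^J=\frac14+2\eta\Delta^J.$$

Thus $s\le Ck^4\Delta^{J+2}l^{1/J}\ln l$. This contradicts the assumption if $C_2$ is large. ∎

REMARK. Mixtures of Poisson laws with matching moments are a standard tool for statistical lower bounds; see [17]. The use of Markov's inequality follows the polynomial method of Nisan and Szegedy [12]. The noise in Lemma 5 is a truncated form of the 1-stable vector classically associated with subspaces of $L_1$.

The last two lemmas concern the maximum norm $\|z\|_\infty=\max_i|z_i|$, which satisfies (4). It is the linear recourse function that charges only for the largest deviation.

**Lemma 7.** *Let $Q=\|\cdot\|_\infty$, $D\ge1$, and let $k$ be a positive integer. If $D^3k^2(\ln l)^2\le cl$ for a sufficiently small absolute $c$, then a $(D,l^{30}2^{-k})$-pair exists.*

*Proof.* Let $v$ be uniform on $\{\pm e_i\}$, so that $B(u)\le|u|^2/(2l)$. Put $T=c_1l/(D^2\ln l)$, where $c_1$ is small and $c$ is small relative to $c_1$. Then $k^2\le T\le l$.

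The vector $Y=\sqrt{4T/l}\,Z$ satisfies the assumptions of Lemma 4, and

$$\beta\le C\sqrt{T\ln l/l}=C\sqrt{c_1}/D.$$

Further, $\gamma(T)$ is at most the expected maximum of $l$ Poisson variables with mean $T/l\le1$. Thus $\gamma(T)\le C\ln l$.

By Markov's inequality and the Hahn–Banach theorem, there is a measure $\rho$ on $[0,T]$ with $\|\rho\|\le2k^2/T\le2$ such that $P(1)-P(0)=\int P\,d\rho$ for all polynomials of degree at most $k$. Apply Lemma 4 to the normalizations of $\delta_1+\rho^-$ and $\delta_0+\rho^+$. The numerator of the ratio is at least $1/6$. The denominator is at most

$$\beta+\frac{2k^2\gamma(T)}T\le\frac CD\Big(\sqrt{c_1}+\frac c{c_1}\Big)\le\frac1{6D}.\qquad∎$$

**Lemma 8.** *Let $1\le D\le l^{1/3}$ and $\ln m\ge C\sqrt{l/D^3}\,\ln l$. Then some sum $\sum_{q=1}^ma_q|\langle\theta_q,z\rangle|$ with real coefficients lies between $\|z\|_\infty$ and $CD\|z\|_\infty$ for all $z$.*

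*Proof.* We build a bounded function that detects whether $\|z\|_\infty\ge1$, and then integrate it over dilations.

Put $r=\sqrt l/D$ and $n=40r^2$. Let $k$ be the least odd positive integer with $k^2\ge n/D$; then $k\le C\sqrt{l/D^3}$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-1,1)$. Define

$$N=\sum_i\chi(z_i),\qquad y=|z|^2/r^2,\qquad H=e^{-ky}\sum_{j=0}^k\frac{(ky)^j}{j!}.$$

Then $N/n\le y/10$. The Markov and Chernoff bounds for the Poisson law give

$$1-H\le\min\{1,y\},\qquad H\le(ey\,e^{-y})^k\quad\text{for }y\ge1.$$

Let $U_k$ be the Chebyshev polynomial of the second kind. Put

$$P(t)=D\Big(1-\frac{U_k(1-t/n)}{k+1}\Big),\qquad h=1-H+H\,P(N).$$

We have $P(0)=0$. Also $P\ge0$ on $[0,\infty)$, because $k$ is odd, and $P\le2D$ on $[0,2n]$. For $t\ge2n$ we have $P(t)\le D(1+(2t/n)^k)$. Since $ey^2e^{-y}/5<1$, it follows that $0\le HP(N)\le2D$ everywhere.

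For $t\in[1,n]$ write $1-t/n=\cos\alpha$, so that $\sqrt{2/n}\le\alpha\le\pi/2$. Then

$$\frac{U_k(\cos\alpha)}{k+1}=\frac1{k+1}\sum_{j=0}^k\cos\big((k-2j)\alpha\big)=\frac{\sin((k+1)\alpha)}{(k+1)\sin\alpha}.$$

Use the first form if $(k+1)\alpha\le\pi$ and the second otherwise. This gives $P(t)\ge cD\min\{1,k^2\alpha^2\}\ge c$. If $N>n$, then $y>10$ and $H\le1/2$. Altogether,

$$c\,\mathbf 1\{\|z\|_\infty\ge1\}\le h(z)\le\min\{1,|z|^2/r^2\}+2D\,\mathbf 1\{\|z\|_\infty>\tfrac12\}.$$

Consequently $p(z)=\int_0^\infty h(\lambda z)\lambda^{-2}d\lambda$ satisfies

$$c\|z\|_\infty\le p(z)\le2|z|/r+4D\|z\|_\infty\le6D\|z\|_\infty.\tag{10}$$

On functions of the form $\int e^{i\langle u,z\rangle}d\nu(u)$, consider the submultiplicative norm $\int(1+|u|)\,d|\nu|$. The norm of $N$ is at most $Cl$. Factorizing $U_k$, we see that the norm of $P(N)$ is at most $l^{Ck}$.

For complex $\zeta$ with $|\zeta-1|=1/(2l)$, the measure representing $e^{-\zeta ky}$ is a complex Gaussian. Its total variation is $(|\zeta|/\operatorname{Re}\zeta)^{l/2}\le C$, and its first absolute moment is at most $C\sqrt{kl}$. By Cauchy's formula in $\zeta$, the norm of $e^{-ky}(ky)^j/j!$ is at most $C\sqrt{kl}\,(2l)^j$. Hence the norm of $h$ is at most $l^{Ck}$.

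The function $h$ is real and even, and $h(0)=0$. So $h(z)=\int(\cos\langle u,z\rangle-1)\,d\nu$ with a real measure $\nu$, and

$$p(z)=-\frac\pi2\int|\langle u,z\rangle|\,d\nu(u)=w\,E\big(\epsilon\,|\langle\theta,z\rangle|\big),\qquad w\le l^{Ck}.$$

Here $(\epsilon,\theta)$ is a suitable random pair consisting of a sign and a unit vector.

Replace this expectation by the average of $m$ independent samples. By symmetrization and the contraction inequality [10, Theorem 4.12], the expected uniform error on the Euclidean unit ball is at most $4w/\sqrt m$. For $m\ge l^{Ck}$, some realization therefore has error at most half of the lower bound in (10), for every $z$. Multiplication by a constant finishes the proof. ∎

## 4. Stability results

We begin with the easy direction, which combines known facts.

**Theorem 1.** *For every norm $Q$ there are $m\le Cl\ln l$ vectors $\theta_q$ with*

$$Q\le\sum_q|\langle\theta_q,\cdot\rangle|\le2s(Q)\,Q.$$

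*For these vectors, all $X,g,f$, and all $F,G$ with finite first moments,*

$$\varphi(F)\le2s(Q)\,\varphi(G)+\sum_{q=1}^mW_1(F_{\theta_q},G_{\theta_q}).$$

*Proof.* By Talagrand's theorem [16], every $l$-dimensional subspace of $L_1$ embeds into $\ell_1^m$ with distortion at most $3/2$, for some $m\le Cl\ln l$. Apply it to a function (2) with $Q\le S\le\frac43s(Q)Q$. The second assertion follows because $t\mapsto|t-\langle\theta_q,f(x)\rangle|$ is 1-Lipschitz and $g\ge0$. ∎

Now we can state the converse.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $Q$ be a norm on $\mathbb R^l$, and let $m\ge l\ge2$ and $D\ge1$. If*

$$s(Q)\ge C_0(\ln m)^5\exp\Big(C_0\sqrt{\ln(2D)\,\ln l}\Big),\tag{11}$$

*then:*

1. *for any $\theta_1,\dots,\theta_m$ there are symmetric, compactly supported $F,G$ with $F_{\theta_q}=G_{\theta_q}$ for all $q$ and $E_FQ>D\,E_GQ$;*
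2. *there is a $(D,1/m)$-pair which also satisfies $W_1(F_\theta,G_\theta)\le1/m$ for every $\theta$ with $|\langle\theta,\cdot\rangle|\le Q$.*

*In particular, (3) holds for every norm.*

*Proof.* Since $s(Q)\le\sqrt l$, condition (11) implies $2D\le l$ when $C_0$ is large. Choose an integer $k\le C\ln m$ with $l^{30}2^{-k}\le m^{-C_1}$, and put

$$J=\Big\lceil\sqrt{\ln l/\ln(27D)}\Big\rceil.$$

Then

$$(27D)^{J+2}l^{1/J}\le(27D)^3\exp\Big(2\sqrt{\ln(27D)\ln l}\Big)\le C\exp\Big(C\sqrt{\ln(2D)\ln l}\Big).$$

For large $C_0$, Lemma 6 therefore applies with $9D$ in place of $D$. It gives a $(9D,m^{-C_1})$-pair. Assertion 1 follows from Lemma 3, and assertion 2 from (7).

By assertion 1, condition (11) implies $D_m(Q)\ge D$. So, if $D_m(Q)$ is finite, (11) fails for $D=2D_m(Q)$. This gives (3). ∎

Assertion 2 shows that using all directions at once does not help if the marginals are known only with accuracy $1/m$.

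COROLLARY 1. For any sequence of norms $Q_l$ on $\mathbb R^l$, the following conditions are equivalent as $l\to\infty$:

- a. $s(Q_l)=l^{o(1)}$;
- b. $D_m(Q_l)=l^{o(1)}$ for some $m=O(l\ln l)$;
- c. $D_m(Q_l)=l^{o(1)}$ for some $m=\exp(l^{o(1)})$.

Moreover, let $\varepsilon>0$, and let $l$ be large enough in terms of $\varepsilon$. If $s(Q)\ge l^\varepsilon$, then

$$D_m(Q)\ge l^{c\varepsilon^2}\qquad\text{for all }m\le\exp(l^{\varepsilon/11}).$$

*Proof.* Condition a implies b by Theorem 1, and b implies c trivially. Condition c implies a by (3), since $D_m$ is nonincreasing in $m$. For the last assertion take $D=l^{c\varepsilon^2}$ with $c$ small. The right-hand side of (11) is then at most $C_0l^{5\varepsilon/11+\varepsilon/2}\le l^\varepsilon$. ∎

When the technology matrix is random, the same loss affects decisions. Let $(\xi^1,\xi^2)$ be a random vector in $\mathbb R^{2l}$, and consider the following problem. Find

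$$\min_{0\le x\le1}E\,Q\big(x\xi^1+(1-x)\xi^2\big).\tag{12}$$

COROLLARY 2. Let the assumptions of Theorem 2 hold with $2m$ in place of $m$. For any $m$ linear functionals on $\mathbb R^{2l}$, there are two distributions which give each functional the same law and have the following property. Every $x\in[0,1]$ costs more than $D/2$ times the optimal value of (12) under one of them.

*Proof.* The functionals have $2m$ components in $\mathbb R^l$. Take $F,G$ for these components from assertion 1 of Theorem 2. Then $F\otimes G$ and $G\otimes F$ give each functional the same law. Both optimal values are at most $E_GQ$. By symmetry and independence, the decision $x$ costs at least $xE_FQ$ in the first case and at least $(1-x)E_FQ$ in the second. ∎

One might hope to replace the right-hand side of (3) by $D_m(Q)$ times a power of $\ln m$. The next theorem shows that this is impossible.

**Theorem 3.** *Let $Q=\|\cdot\|_\infty$. Then $\sqrt{l/2}\le s(Q)\le\sqrt l$, and*

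$$c\Big(\frac l{\ln^2m\ \ln^2l}\Big)^{1/3}\le D_m(Q)\le C\max\Big\{1,\Big(\frac{l\ln^2l}{\ln^2m}\Big)^{1/3}\Big\}.$$

*The lower bound holds for $m\ge l$, and the upper bound for $m\ge l^C$.*

*Proof.* Let $Q\le S\le sQ$ with $S$ as in (2), and let $\epsilon$ be a uniform random sign vector. By Khintchine's inequality,

$$s\ge ES(\epsilon)\ge\frac1{\sqrt2}\sum_j|a_j|\ge\frac1{\sqrt{2l}}\sum_iS(e_i)\ge\sqrt{l/2}.$$

Let $D$ denote the claimed lower bound for $D_m(Q)$; we may assume that $D\ge1$. Apply Lemma 7 with $9D$ in place of $D$, and with $k\le C\ln m$ such that $l^{30}2^{-k}\le m^{-C_1}$. Lemma 3 then gives $D_m(Q)\ge D$.

The upper bound follows from Lemma 8, because the expectation of the sum constructed there is determined by $m$ marginals. ∎

For the maximum norm, polynomially many marginals thus give a factor of about $l^{1/3}$, while the best simple recourse substitute gives about $l^{1/2}$. For a sufficiently large constant factor, the number of marginals needed lies between $\exp(c\sqrt l/\ln l)$ and $\exp(C\sqrt l\ln l)$.

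## 5. Applications to empirical estimates

The estimates in [8] allow each component to be sampled separately. We consider a more general scheme. Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$. The $t$-th *scalar observation* is $\langle\theta_t,\xi^t\rangle$, where $\theta_t$ may depend on the earlier observations and on independent randomization.

Let $\mathcal P$ be the class of distributions satisfying

$$E_FQ(\xi-E_F\xi)^2\le l^{30}\big(E_FQ(\xi-E_F\xi)\big)^2.$$

**Theorem 4.** *Let $Q$ be a norm on $\mathbb R^l$.*

1. *For every problem (1) there is an estimate $\hat\varphi$, based on at most $l^C$ scalar observations, such that*
$$P\{\varphi(F)\le\hat\varphi\le5s(Q)\varphi(F)\}\ge3/4\quad\text{for all }F\in\mathcal P.$$
2. *Let the assumptions of Theorem 2 hold, and let $g=0$ and $0\in f(X)$. Then no estimate based on fewer than $m/2$ scalar observations satisfies*
$$P\{\varphi(F)\le\hat\varphi<D\varphi(F)\}\ge3/4\quad\text{for all }F\in\mathcal P.$$

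*Proof.* 1. Let $\eta,\eta_1,\dots,\eta_N$ be independent and identically distributed, with variance $\sigma^2$. We first note that

$$E\sup_t\Big|\frac1N\sum_i|\eta_i-t|-E|\eta-t|\Big|\le\frac{C\sigma}{\sqrt N}.\tag{13}$$

We may assume that $E\eta=0$ and, by reflection, consider only $t\ge0$. Then $|\eta-t|=2(\eta-t)_+-\eta+t$. After symmetrization, it is enough to bound $\sup_t|\sum\epsilon_i(\eta_i-t)_+|$ for independent random signs $\epsilon_i$.

Arrange the positive $\eta_i$ in decreasing order. The factors $(1-t/\eta_i)_+\in[0,1]$ are then nonincreasing. By Abel summation, the supremum is at most the largest modulus of a partial sum of the $\epsilon_i\eta_i$. Doob's inequality gives (13).

Take the vectors $\theta_q$ of Theorem 1, and observe each functional $N$ times. Define $\varphi_N$ by (1), with the expected recourse replaced by the sum over $q$ of the empirical means of $|\langle\theta_q,\xi-f(x)\rangle|$.

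For every $y\in\mathbb R^l$ we have $EQ(\xi-E\xi)\le2EQ(\xi-y)$. So for $F\in\mathcal P$, each observed functional has standard deviation at most $4s(Q)l^{15}\varphi(F)$. Take $N=l^C$. By (13), with probability at least $3/4$, the total sampling error is at most $\varphi(F)/2$, uniformly in $x$. The estimate $\hat\varphi=2\varphi_N$ then has the required property.

2. Take the $(D,1/m)$-pair of Theorem 2. Both distributions belong to $\mathcal P$, with $\varphi(G)=1$ and $\varphi(F)\ge D$. The two experiments can be coupled step by step so that their first $N$ observations coincide with probability at least $1-N/m>1/2$. The estimate therefore cannot be below $D$ with probability $3/4$ under $G$ and at least $D$ with probability $3/4$ under $F$. ∎

REMARK. If $D\ge2$, then $O(l^{30})$ observations of the whole vector distinguish the same two distributions, by Chebyshev's inequality. If $s(Q)\ge l^\varepsilon$ and $l$ is large, the pair can be chosen so that $\exp(l^{\Omega(\varepsilon)})$ scalar observations are needed.

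## 6. Conclusion

For recourse functions that are norms, we have identified, up to subpolynomial factors, the problems whose optimal value can be approximated from polynomially many one-dimensional linear projections. They are the problems that are already close to simple recourse.

Quantitative stability in multivariate metrics is classical [13]. Birge and Wets [3] bound general recourse functions by separable ones. Agrawal, Ding, Saberi and Ye [1] estimate the loss from ignoring dependence when coordinate marginals are given. Theorem 2 limits every method that uses only linear one-dimensional marginals, in arbitrary directions.

On a ball, Bobkov and Götze [4] bound the Kantorovich distance by the power $2/(l+2)$ of its largest one-dimensional projection. Niles-Weed and Shkrob [11] show that this exponent is optimal. These results treat a fixed dimension and the worst Lipschitz integrand. Inequality (3) treats each recourse function individually, with absolute constants.

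The closest result in spirit is due to Andoni, Krauthgamer and Razenshteyn [2]. They prove that a norm with short randomized sketches embeds with small distortion into $\ell_{1-\varepsilon}$. Like them, we start from an inequality that certifies non-embeddability. Their hypothesis is different from ours, and Theorem 3 shows that the linear dependence they obtain fails here.

The sums in Lemma 1 are also neural networks with one hidden layer. Eldan and Shamir [6] use Fourier transforms to prove lower bounds for such networks with unrestricted weights. Safran, Reichman and Valiant [14] prove a lower bound for mean-square approximation of the maximum, under a bound on the weights. Our criterion is uniform relative error, and Lemma 2 makes a restriction on the weights unnecessary.

We do not claim that the exponential factor in (3) is sharp. It remains open whether $s(Q)$ is always bounded by a fixed power of $D_m(Q)\ln m$. By Theorem 3, such a power would have to be at least $3/2$.
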